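\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[T1]{fontenc}

\newcommand{\val}{\operatorname{val}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Mem}{\mathrm{Mem}}
\newcommand{\Match}{\mathrm{Match}}
\newcommand{\Rew}{\mathrm{Rew}}
\newcommand{\din}{\mathit{in}}
\newcommand{\dout}{\mathit{out}}

\title{Deciding matching and one-step rewriting for\\ context-free families of directed string diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Infinite families of equations between string diagrams can be presented by
context-free graph grammars. Kissinger and Zamdzhiev introduced B-ESG grammars
for this purpose. They proved that membership is decidable, and that the
matches into a given string graph can be enumerated when the grammar is
match-exhaustive. We remove this hypothesis. For directed string graphs and any
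confluent edNCE grammar with a decoding system, the derivation trees that match
a given graph are recognised by a tree automaton computable in exponential time.
For a rewrite pattern made of two such grammars, we show how to decide whether
one given graph rewrites to another in one step, and whether a graph has only
finitely many one-step rewrites, even if the pattern permutes arbitrarily many
bare wires. With the grammar as part of the input, membership, existence of a
match, finiteness of the set of matching derivations and one-step rewriting are
PSPACE-complete for B-ESG grammars and EXPTIME-complete for confluent grammars.
\end{abstract}

\section{Introduction}\label{sec:intro}

String diagrams describe morphisms of monoidal categories as nodes joined by
wires, whose ends may be left free~\cite{JS}. Subdividing the wires turns a
diagram into a \textit{string graph}, and an equation between diagrams into a
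double-pushout (DPO) rewrite rule~\cite{DK}. Many useful equations come in
infinite families. The generalised bialgebra law and the local complementation
rule of the ZX-calculus are two examples. Kissinger and Zamdzhiev~\cite{KZ}
represent such a family by a \textit{rewrite pattern}, a pair of context-free
graph grammars whose derivations are run in parallel. Their grammars are called
\textit{boundary encoded string graph} (B-ESG) grammars.

To apply a pattern to a string graph $H$, one has to find the instances of its
left-hand side that match $H$. Theorem~2 of~\cite{KZ} says that membership in a
B-ESG language is decidable. Theorem~3 says that the matching derivations can be
listed if the grammar is \textit{match-exhaustive}. This hypothesis bounds the
number of bare wires, meaning open wires that meet no node, and forbids isolated
wire-vertices, empty productions and chain productions. It leaves finitely many
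candidate derivations, which are then searched.

The bound on bare wires is a real restriction. It excludes any family of rules
whose left-hand sides are the identities on $n$ wires, such as a cancellation
law read backwards. Surplus bare wires make no difference to whether an instance
matches, but they do affect the result of a rewrite. Consider the family
\begin{equation}\label{eq:swap}
  \mathrm{id}^{\otimes 2n}\ \leadsto\ \mathrm{swap}^{\otimes n}
  \qquad (n \geq 1).
\end{equation}
Every instance matches a single wire, by cutting it in $2n$ places. For $n=1$
the result is a wire and a circle. For $n=2$ it is a wire alone if the two pairs
of cuts interleave, and a wire with two circles otherwise. So arbitrarily large
instances can act on a small diagram, and their effect is governed by products
of permutations.

In this paper we solve the match-enumeration problem without
match-exhaustiveness. We also drop the B-ESG conditions, and require only that
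the underlying edNCE grammar be confluent. The matching derivations may now be
infinite in number. We decide whether they are, list them if they are not, and
in both cases describe them by a finite tree automaton. We then show that the
derivations which rewrite $H$ to a given $H'$ are also recognised by a tree
automaton. The reason is that, once a rule permutes sufficiently many wires,
adding further ones matters only through the sign of the permutation. From this
we obtain a procedure that decides whether $H$ has finitely many different
one-step rewrites, and lists them if so. Table~\ref{tab:results} gives the
complexity of these problems. For a fixed B-ESG grammar or pattern, membership,
matching and one-step rewriting are moreover witnessed by derivations of linear
size, and so lie in NP. All results concern directed string graphs, in which
each wire has a single label.

\begin{table}
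\centering
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\hline
Question & B-ESG & Confluent \\
\hline
Is $H$ an instance? & PSPACE-complete & EXPTIME-complete \\
Does some instance match $H$? & PSPACE-complete & EXPTIME-complete \\
Finitely many matching derivations? & PSPACE-complete & EXPTIME-complete \\
Does $H$ rewrite to $H'$ in one step? & PSPACE-complete & EXPTIME-complete \\
Finitely many one-step rewrites? & PSPACE-complete & decidable \\
\hline
\end{tabular}
\medskip
\caption{\label{tab:results}Results when the grammar or pattern is part of the
input. Graphs are compared up to wire-homeomorphism. Confluence is assumed and
not tested.}
\end{table}

The closest work after~\cite{KZ} is Zamdzhiev's thesis~\cite{Thesis}, summarised
in~\cite{Zam}. It enlarges the B-ESG class to cover every language of string
graphs generated by a boundary grammar with a decoding
system~\cite[Theorem~17]{Zam}, and revisits the two decision problems with the
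help of monadic second-order (MSO) logic~\cite[Section~4.4]{Thesis}. Those
grammars are confluent, so the upper bounds in the last column of
Table~\ref{tab:results} apply to them. We keep the name B-ESG for the class
of~\cite{KZ}. We know of no earlier complexity classification for either class,
and of no decision procedure for rewriting by context-free patterns with
unboundedly many bare wires.

Our methods have several precedents. Evaluating a finite summary of a graph
along its derivation tree is the idea behind compatible properties and the
filter theorem for hyperedge replacement~\cite{Habel}. Pshenitsyn~\cite{Psh}
gives an exponential-time version of it, and proves that uniform membership for
hyperedge replacement grammars is EXPTIME-complete. Our lower bounds are in the
spirit of his, of Wanke's for connectivity~\cite{Wanke}, and of those of
Skodinis and Wanke for emptiness of eNCE languages~\cite{SW}. Our lemma on
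permutations extends Gleason's argument that an even permutation of $n$ points
is a product of two $n$-cycles~\cite{Hus,Bertram}.

Section~\ref{sec:prelims} fixes the definitions. Section~\ref{sec:match}
constructs the automaton and solves the match-enumeration problem.
Section~\ref{sec:rewrite} treats rewriting, and Section~\ref{sec:complexity}
proves the complexity bounds. The conclusion lists some questions that remain
open.

\section{Preliminaries}\label{sec:prelims}

Graphs are finite and directed, with vertex labels in $\Sigma$ and edge labels
in $\Gamma$. They have no self-loops, and parallel edges carry different labels.
Both alphabets are finite and count towards the size of a grammar.

\subsection{Confluent edNCE grammars}

\begin{definition}[Substitution \cite{ER}]\label{def:subst} \rm
A \textit{graph with embedding} is a graph $D$ together with a set of
\textit{instructions} $(\sigma,\beta/\gamma,x,d)$, where $\sigma\in\Sigma$,
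$\beta,\gamma\in\Gamma$, $x$ is a vertex and $d\in\{\din,\dout\}$. Such an
instruction is \textit{at} $x$. To \textit{substitute} $D$ for a vertex $v$ of a
graph with embedding $K$, delete $v$ and add a disjoint copy of $D$. For each
instruction $(\sigma,\beta/\gamma,x,\din)$ of $D$ and each $\beta$-edge from a
$\sigma$-labelled vertex $y$ to $v$, add a $\gamma$-edge from $y$ to $x$, and
dually for $\dout$. The result keeps the instructions of $K$ that are not at
$v$, and has the instruction $(\sigma,\beta/\delta,x,d)$ whenever $K$ has
$(\sigma,\beta/\gamma,v,d)$ and $D$ has $(\sigma,\gamma/\delta,x,d)$.
\end{definition}

An \textit{edNCE grammar} divides $\Sigma$ into terminal and non-terminal
labels. It has an initial non-terminal $S$ and finitely many productions
$X\to D$, where $X$ is a non-terminal label and the \textit{body} $D$ is a graph
with embedding. As in~\cite{KZ}, all edge labels are final. The grammar is
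\textit{confluent} if the result of a derivation does not depend on the order of
its substitutions. It is \textit{boundary} if no body has two adjacent
non-terminals and no instruction has a non-terminal label as its first entry.
Boundary grammars are confluent~\cite{ER}.

A \textit{derivation tree} has a production at each of its \textit{positions},
with a production for $S$ at the root. A position has one child for each
non-terminal vertex of its body, and the child carries a production for the
label of that vertex. The \textit{value} $\val(t)$ of a tree or subtree $t$ is
obtained by substituting the values of the children into the body at the root,
in a fixed order. Substitution is associative~\cite{ER}, so in a confluent
grammar $\val(t)$ is the result of every derivation with tree $t$. Up to
renaming of vertices, each tree has finitely many derivations, and these are
easily listed. We therefore work with trees. All tree automata are finite,
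deterministic and bottom-up.

\subsection{String graphs and rewriting}

Terminal vertex labels are either node labels or wire labels, and we speak of
\textit{node-vertices} and \textit{wire-vertices} accordingly. We fix a set
$\mathcal E\subseteq\Gamma$ of \textit{encoding} labels.

\begin{definition}[String graph] \rm
A \textit{string graph} is a graph of node- and wire-vertices with no encoding
edges and no edges between node-vertices, in which each wire-vertex has
in-degree and out-degree at most one, and adjacent wire-vertices have the same
label. An \textit{input} is a wire-vertex of in-degree zero, and an
\textit{output} is one of out-degree zero. A \textit{wire} is a component of the
subgraph induced by the wire-vertices. It is a \textit{circle} if it is a cycle,
\textit{attached} if it is adjacent to a node-vertex, and \textit{bare}
otherwise. We write $\|H\|$ for the number of node-vertices and wires of $H$.
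\end{definition}

The condition on labels is implicit in~\cite{KZ}, where adjacent wire-vertices
can always be merged. For the same reason we ignore the label of an edge between
two wire-vertices. We allow a wire to be a single vertex, so an isolated
wire-vertex is a bare wire. Two string graphs are \textit{wire-homeomorphic},
written $H\sim H'$, if they become isomorphic after some merging of adjacent
wire-vertices and splitting of wire-vertices. Equivalently, there is a bijection
of their node-vertices and wires that preserves labels, circles and attachments.

\begin{definition}[Rule] \rm
A \textit{link} between two graphs joins a wire-vertex of the first to an
equally labelled wire-vertex of the second, and has type $\din$ or $\dout$. A
vertex has at most one link of each type. A \textit{rule} $\rho=(L,R)$ is a pair
of string graphs with links, such that the $\din$-links form a bijection between
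their inputs and the $\dout$-links form a bijection between their outputs.
\end{definition}

A string graph $L$ \textit{matches} $H$ if it embeds in some
$\widetilde H\sim H$ in such a way that edges outside the image meet the image
only at inputs and outputs of $L$. After splitting isolated wire-vertices in
two, a rule is a span whose middle graph has one vertex per link. The rule
\textit{rewrites $H$ to $H'$} if its DPO rewrite at some match of $L$ into $H$
is wire-homeomorphic to $H'$. Rewriting always means a single step.

We use an equivalent description. A \textit{context} for $L$ is a string graph
$C$ with label-preserving injections from the outputs of $L$ to the inputs of
$C$, and from the inputs of $L$ to the outputs of $C$. We say that corresponding
ends are \textit{glued}. The string graph $C[L]$ is the disjoint union of $C$
and $L$ with an edge for each glued pair, directed from the output to the input.
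If $(L,R)$ is a rule, the links make $C$ a context for $R$ as well.

\begin{lemma}\label{lem:context} \rm
$L$ matches $H$ if and only if $C[L]\sim H$ for some context $C$. A rule $(L,R)$
rewrites $H$ to $H'$ if and only if $C[L]\sim H$ and $C[R]\sim H'$ for some $C$.
Both conditions can be tested in NP. If $L$ matches $H$ and $\|H\|\le N$, then
$L$ has at most $N$ node-vertices, at most $N$ circles, and at most $2N$ edges
between node- and wire-vertices.
\end{lemma}
\begin{proof}
The inclusion of $L$ in $C[L]$ is a match, and the DPO rewrite at this match is
$C[R]$. Conversely, given a match into $\widetilde H$, insert a fresh
wire-vertex before the image of each input and after the image of each output.
This changes $\widetilde H$ and the rewritten graph only by wire-homeomorphisms,
and the vertices outside the image now form a context.

Each wire of $C$ is either glued to $L$ or is a wire of $C[L]$. Hence
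$\|C\|\le\|H\|+2\|L\|$, and we can guess $C$ and the required bijections.
Finally, the node-vertices, circles and node--wire edges of $L$ remain such in
$C[L]$, and each wire of $C[L]$ has at most two edges to node-vertices. \qed
\end{proof}

\subsection{Grammars and patterns of string graphs}

An \textit{encoded string graph} is a string graph with additional encoding
edges between node-vertices. A \textit{decoding system} replaces each encoding
edge by a connected string graph that contains its two endpoints and has no
inputs or outputs. This graph depends only on the labels of the edge and of its
endpoints. Decoding leaves the existing wires and their attachments unchanged.

\begin{definition}[Grammar] \rm
A \textit{confluent grammar} $B$ is a confluent edNCE grammar together with a
decoding system. If the graph $\val(t)$ is an encoded string graph, its decoding
is the \textit{instance} of the derivation tree $t$. Otherwise $t$ has no
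instance. We call $B$ a \textit{B-ESG grammar}~\cite{KZ} if it is boundary and
its productions satisfy the following conditions, where $A$ ranges over wire
labels.
\begin{enumerate}
\item[N1:] The encoding edges of a body are exactly its edges between
  node-vertices.
\item[N2:] If $\sigma$ is a node label and $x$ a node-vertex, each instruction
  $(\sigma,\beta/\gamma,x,d)$ has $\gamma\in\mathcal E$.
\item[W1:] The wire-vertices of a body obey the degree and label conditions of a
  string graph.
\item[W2:] No instruction is at a wire-vertex.
\item[W3:] For given $A,\beta,d$, a production has at most one instruction
  $(A,\beta/\gamma,x,d)$, and then $\gamma\notin\mathcal E$.
\item[W4:] Suppose a non-terminal $y$ of a body has a $\beta$-edge in direction
  $d$ whose other end has label $A$, or has an instruction
  $(A,\alpha/\beta,y,d)$. Then every production for the label of $y$ has an
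  instruction $(A,\beta/\gamma,z,d)$.
\end{enumerate}
\end{definition}

\begin{definition}[Pattern] \rm
A \textit{confluent pattern} $P=(B_1,B_2)$ consists of two confluent grammars
with the same decoding system and initial non-terminal, whose productions are in
bijection. Corresponding productions have the same left-hand side, and their
bodies come with a label-preserving bijection of non-terminal vertices and a set
of links. A derivation tree $t$ thus evaluates to a pair $\val(t)$ of graphs
with links. If this pair decodes to a rule, that rule is the \textit{instance}
of $t$. In a \textit{B-ESG pattern}, both grammars are B-ESG and the links of
each pair of bodies are bijections between their inputs and between their
outputs.
\end{definition}

Every derivation tree of a B-ESG grammar or pattern has an
instance~\cite[Theorems~1 and~4]{KZ}. The feature of these grammars that will
lower the complexity is the following.

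\begin{lemma}\label{lem:local} \rm
Let $t$ be a derivation tree of a B-ESG grammar, or a subtree of one. No
wire-vertex of $\val(t)$ has an instruction, and each wire is created at a
single position. A wire-vertex has an in-edge (out-edge) in $\val(t)$ if and
only if it has one in the body that creates it.
\end{lemma}
\begin{proof}
An instruction at a vertex of $\val(t)$ descends from one at the same vertex in
its body, so W2 gives the first claim. An edge between vertices from different
positions requires an instruction at one of them, which gives the second. As a
wire-vertex has no instructions, its edges all descend from edges of its body.
Conversely, by W4 an edge between a wire-vertex and a non-terminal is handed on
by every production until it reaches a terminal vertex. \qed
\end{proof}

\section{Match enumeration for confluent grammars}\label{sec:match}

Let $\Mem(B,H)$ be the set of derivation trees of $B$ whose instance is
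wire-homeomorphic to $H$, and let $\Match(B,H)$ be the set of those whose
instance matches $H$. The second set can be infinite, so we state the problem
of~\cite{KZ} as follows.

\begin{problem}[Match-enumeration]
Given a confluent grammar $B$ and a string graph $H$, decide whether
$\Match(B,H)$ is finite, and list it if it is.
\end{problem}

We will evaluate derivation trees from the leaves upwards, discarding whatever
cannot be detected by a graph of the size of $H$. The construction is given for
patterns, since we need it again in the next section. A single grammar is
treated as having an empty second side and no links.

\begin{definition}[Block] \rm
A \textit{block} is a pair of graphs with embedding, called its \textit{sides},
which have only terminal vertices, together with links between them. An
\textit{environment} $U$ is an expression with exactly one hole, built from
blocks by substituting into the productions of the pattern. We write $U[F]$ for
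the block obtained by putting the block $F$ in the hole and evaluating. The
\textit{type} of an instruction $(\sigma,\beta/\gamma,x,d)$ consists of
$\sigma,\beta,\gamma,d$, the label of $x$ and the side of $x$.
\end{definition}

\begin{lemma}\label{lem:env} \rm
Fix an environment $U$. Each side of $F$ is an induced subgraph of that side of
$U[F]$. The vertices, edges and links outside $F$ do not depend on $F$, and no
link joins $F$ to the outside. For each type $\tau$ there is a set $E_U(\tau)$
of triples (outside vertex, edge label, direction), independent of $F$, such
that the edges between a vertex $x$ of $F$ and the outside are given by the
union of $E_U(\tau)$ over the types of the instructions at $x$.
\end{lemma}
\begin{proof}
Use induction on the substitutions that evaluate $U[F]$. By
Definition~\ref{def:subst}, each new edge or instruction at $x$ arises from a
single earlier edge or instruction at $x$. Whether it arises depends on $x$ only
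through its label. No substitution alters the edges or links within $F$, and
edges and instructions away from $F$ are formed without reference to $F$. \qed
\end{proof}

Fix an integer $N\ge1$, which will bound the sizes of the graphs being matched
or rewritten, and put $\theta=70N$.

\begin{definition}[Small block] \rm
A block is \textit{small} if its $\din$-links join inputs, its $\dout$-links
join outputs, and each side is an encoded string graph with at most $N$
node-vertices, at most $N$ circles and at most $2N$ edges between node- and
wire-vertices.
\end{definition}

By Lemma~\ref{lem:env}, if $U[F]$ is small then so is $F$. A wire of a small
block is \textit{loose} if it is bare and none of its vertices has an
instruction. A loose wire of $F$ stays bare in every $U[F]$. Form a multigraph
whose vertices are the loose wires and whose edges are the links between them.
Its components are called \textit{strands}. A wire has at most one link of each
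type, so a strand is a path or a cycle, along which the sides and the link types
alternate. A strand is \textit{isolated} if it has no link to a wire that is not
loose. Isomorphisms of strands must preserve the wire label, the sides and the
link types.

\begin{definition}[Reductions] \rm
The following operations on a small block are its \textit{reductions}.
\begin{enumerate}
\item[R1:] If more than $2N+1$ wire-vertices have an instruction of the same
  type, delete one of these instructions.
\item[R2:] Merge two adjacent wire-vertices that have no instructions and do not
  by themselves form a circle. The merged vertex keeps their links.
\item[R3:] In a strand with at least $\theta$ wires, replace five consecutive
  wires by one. The new wire lies on the side of the first and fifth, and keeps
  their outer links, if any.
\item[R4:] If there are at least $\theta$ isomorphic isolated strands, delete
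  two of them.
\end{enumerate}
\end{definition}

In R3 one of the two outer ends is an input and the other is an output, since
the link types alternate. Every reduction produces a small block.

\begin{lemma}\label{lem:size} \rm
A small block can be reduced to an irreducible one in polynomial time. An
irreducible small block has size polynomial in $N$, $|\Sigma|$ and $|\Gamma|$.
\end{lemma}
\begin{proof}
An applicable reduction can be found in polynomial time, and each one removes a
vertex or an instruction. Suppose none applies. There are at most
$4|\Sigma|^2|\Gamma|^2$ types, so by R1 only polynomially many wire-vertices
have instructions. Each side has at most $2N$ attached wires and $N$ circles.
Hence there are polynomially many wires that are not loose, and polynomially
many strands that are not isolated. By R3 every strand has fewer than $\theta$
wires. Such strands fall into at most $5\theta|\Sigma|$ isomorphism classes, and
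by R4 each class contains fewer than $\theta$ isolated strands. This bounds the
number of wires. By R2, a wire in which $m$ vertices have instructions has at
most $2m+2$ vertices. So the number of vertices is polynomial, and therefore so
are the numbers of edges, instructions and links. \qed
\end{proof}

\begin{definition}[Stable property] \rm
A property $\varphi$ of blocks is \textit{stable} if it ignores instructions, is
invariant under wire-homeomorphisms that respect links, holds only for small
blocks, and satisfies $\varphi(U[F])\Leftrightarrow\varphi(U[F'])$ for every $U$
whenever $F$ reduces to $F'$ by R3 or R4.
\end{definition}

We call a tree automaton \textit{succinct} if its states are words of length
polynomial in $N$ and the size of the pattern, its transitions can be computed
in polynomial time, and its final states can be recognised in NP. A succinct
automaton can be written out in full in exponential time.

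\begin{lemma}\label{lem:automaton} \rm
If $\varphi$ is stable and can be tested in NP, then the derivation trees whose
values satisfy $\varphi$ are recognised by a succinct automaton.
\end{lemma}
\begin{proof}
We first check that $\varphi(U[F])\Leftrightarrow\varphi(U[F'])$ holds for R1
and R2 too. Suppose R1 deletes an instruction of type $\tau$. If $E_U(\tau)$ is
empty, then $U[F]$ and $U[F']$ have the same graphs and links. Otherwise, in
both of them some outside vertex is adjacent to at least $2N+1\ge3$
wire-vertices. Whether it is a node-vertex or a wire-vertex, neither block is
small. For R2, the merged vertices have no edges to the outside, so $U[F]$ and
$U[F']$ differ by the same merge. Either neither is small, or they are
wire-homeomorphic.

The states are a sink $\bot$ and the pairs $(X,F)$, where $X$ is a non-terminal
label and $F$ is an irreducible small block. Given a production for $X$ and
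states $(X_i,F_i)$ at the children, check that the $X_i$ are the labels of its
non-terminals, and substitute the $F_i$. If the result is small, reduce it by a
fixed strategy to an irreducible $F$ and enter $(X,F)$. In all other cases enter
$\bot$. The final states are the $(S,F)$ with $\varphi(F)$. This automaton is
succinct by Lemma~\ref{lem:size}.

We claim that if a subtree $t$ of a derivation tree reaches $(X,F)$, then
$\varphi(U[\val(t)])\Leftrightarrow\varphi(U[F])$ for all $U$, and that if it
reaches $\bot$, then $\varphi(U[\val(t)])$ fails for all $U$. This follows by
induction on $t$. We replace the values of the children by their states one at a
time, and each replacement takes place in an environment. We then use the
invariance under reductions, or the fact that $U[F]$ is small only if $F$ is.
Taking $U$ to be just the hole proves the lemma. \qed
\end{proof}

\begin{theorem}\label{thm:regular} \rm
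For every confluent grammar $B$ and string graph $H$, the sets $\Mem(B,H)$ and
$\Match(B,H)$ are recognised by succinct automata, with $N=\max(1,\|H\|)$.
\end{theorem}
\begin{proof}
Consider the two properties ``decodes to a graph wire-homeomorphic to $H$'' and
``decodes to a graph that matches $H$''. By Lemma~\ref{lem:context} they hold
only for small blocks and can be tested in NP. There are no links, so R3 never
applies, and R4 deletes two out of at least $\theta$ bare wires with the same
label. Since $\theta-2>N$, the first property fails both before and after this
deletion. For the second, a context for the larger graph gives one for the
smaller graph if we move the two deleted wires into it. Conversely, the smaller
graph still has a bare wire with this label. Three such wires, joined in series
by two new wires of the context, can take its place. So both properties are
stable, and Lemma~\ref{lem:automaton} applies. \qed
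\end{proof}

To decide finiteness we use the usual pumping argument, in a form that will also
serve later. Let $\Pi$ be a set of symbols of a tree alphabet with arities at
most $r$. For a position $u$ of a tree $t$, let $n(u)$ count the occurrences of
symbols of $\Pi$ in the subtree at $u$. Let $g(t)$ be the largest number of
distinct values that $n$ takes along a branch.

\begin{lemma}\label{lem:pump} \rm
Consider a tree automaton with $q$ states. If it accepts a tree with $g(t)>q$,
then the number of occurrences of $\Pi$ in accepted trees is unbounded.
Otherwise that number is less than $(r+2)^q$. The condition $g(t)>q$ can be
checked bottom-up with one bit and a counter bounded by $q+1$.
\end{lemma}
\begin{proof}
If $g(t)>q$, then two positions on a branch have the same state and different
values of $n$. The part of the tree between them contains a symbol of $\Pi$ and
can be repeated. For the second claim, follow from the root a child with the
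largest value of $n$. Successive distinct values $a<b$ on this branch satisfy
$b\le ra+1$, so $b+1\le(r+2)(a+1)$, and the value at the leaf is at most $1$.
For the last claim, $n(u)$ exceeds the value at a given child exactly when $u$
carries a symbol of $\Pi$ or another child has $n>0$. So it suffices to record
whether $n>0$, together with $\min(g,q+1)$. \qed
\end{proof}

\begin{theorem}\label{thm:match} \rm
The match-enumeration problem is solvable for all confluent grammars, and in
particular for all B-ESG grammars. Emptiness and finiteness of $\Match(B,H)$,
and emptiness of $\Mem(B,H)$, are decidable in exponential time.
\end{theorem}
\begin{proof}
Write out the automata of Theorem~\ref{thm:regular}. Emptiness of a tree
automaton is decidable in time polynomial in its size. Lemma~\ref{lem:pump},
with $\Pi$ the set of all productions, reduces finiteness to emptiness. In the
finite case it also bounds the size of the accepted trees, so they can be
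listed. \qed
\end{proof}

When $\Match(B,H)$ is infinite, the automaton is a finite description of it,
from which its elements can be generated in order of size.

\section{Rewriting with confluent patterns}\label{sec:rewrite}

If infinitely many instances of a pattern match $H$, then trying them in turn
does not tell us that a given graph is \textit{not} a rewrite of $H$, nor that
all rewrites have been found. This section settles both questions. Write
$\Rew(P,H,H')$ for the set of derivation trees of $P$ whose instance rewrites
$H$ to $H'$.

\begin{problem}[One-step rewriting]
Given a confluent pattern $P$ and string graphs $H$ and $H'$, decide whether
$\Rew(P,H,H')$ is non-empty.
\end{problem}

We will show that rewriting $H$ to $H'$ is a stable property. This does not
follow by moving wires into the context, because the wires removed by R3 and R4
are connected differently on the two sides. We will have to rebuild the context,
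and the tool for this is the next lemma. It is stated for two bijections, which
will describe the two sides of a rule, and it constructs a third, which will
describe the context.

\begin{lemma}\label{lem:perm} \rm
Let $f_1,f_2\colon I\to O$ be bijections between disjoint finite sets. For
$j=1,2$, let $M_j\subseteq I$ and let $k_j\ge\max(1,|M_j|)$ be an integer.
Suppose that $f_1$ and $f_2$ differ at $4(k_1+k_2)$ or more points, and that
\begin{equation}\label{eq:sign}
  \sgn(f_2^{-1}f_1)=(-1)^{k_1+k_2}.
\end{equation}
Then there is a bijection $c\colon O\to I$ such that, for $j=1,2$, the
permutation $cf_j$ has exactly $k_j$ cycles, none of which contains two points
of $M_j$.
\end{lemma}
\begin{proof}
Call $(i,f_j(i))$ a \textit{$j$-arc}, and call it \textit{marked} if $i\in M_j$.
We build $c$ in steps. To \textit{join} $o$ to $i$ is to set $c(o)=i$, delete
$o$ and $i$, and for each $j$ concatenate the $j$-arc ending at $o$ with the
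$j$-arc starting at $i$, keeping their marks. If these are the same arc, it is
removed, and the join \textit{closes} a cycle of $cf_j$.

For every $c$ we have $(cf_2)^{-1}(cf_1)=f_2^{-1}f_1$. So \eqref{eq:sign} says
that, for every $c$, the total number of cycles of $cf_1$ and $cf_2$ has the
parity of $k_1+k_2$. It therefore remains true after a join, provided that we
decrease $k_j$ whenever a cycle of $cf_j$ is closed. We use induction on
$k_1+k_2$.

Let $k_1=k_2=1$. The marks then impose no condition, and we follow Gleason's
argument. While $|I|\ge3$, take any $o$ and join it to a point other than
$f_1^{-1}(o)$ and $f_2^{-1}(o)$. This closes no cycle. When $|I|=2$, condition
\eqref{eq:sign} forces $f_1=f_2$. Joining the end of each arc to the start of
the other closes exactly one cycle on each side.

For the induction step we may assume by symmetry that $k_1\ge2$. Choose a
$1$-arc $(i,o)$, marked if there is a marked $1$-arc. Call a $2$-arc
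\textit{reserved} if it is marked, ends at $o$ or starts at $i$. There are at
most $k_2+2$ reserved arcs. Choose another $1$-arc $(i',o')$ that is unmarked,
shares no endpoint with a reserved arc, and has $f_2(i')\ne o'$. At least
$4(k_1+k_2)$ arcs satisfy the last requirement, and the others exclude at most
$k_1+2(k_2+2)<4(k_1+k_2)$ arcs, so the choice is possible.

Join $o$ to $i'$ and $o'$ to $i$. On side~1 this closes one cycle, which has at
most one mark, and leaves at most $k_1-1$ marks. On side~2, the arc starting at
$i'$ and the arc ending at $o'$ are distinct and not reserved. The former is
appended to the arc ending at $o$, and the latter is prepended to the arc
starting at $i$. Whether or not these last two arcs coincide, no cycle is closed
and no arc acquires two marks. We have deleted two points of $I$, changed $f_2$
at no more than two of the remaining points, and changed $f_1$ at none. So the
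two bijections still differ at $4(k_1-1+k_2)$ or more points, and the induction
hypothesis completes $c$. \qed
\end{proof}

We now extract such data from a rewrite. Let $\rho=(L_1,L_2)$ be a rule and $C$
a context, put $H_j=C[L_j]$, and suppose $\|H_1\|,\|H_2\|\le N$. Regard each
link as a named point at which one wire of each side starts or ends. Fix a wire
label $A$. A \textit{connector} is an $A$-labelled wire of $C$ with both ends
glued. An $A$-labelled link is \textit{pinned} if it is glued to a wire that is
not a connector. The other end of that wire is an end of a wire of $H_1$, so
\textit{at most $2N$ links are pinned}. An $A$-labelled bare wire of $L_j$ is
\textit{free} if neither of its links is pinned.

Let $I$ and $O$ be the sets of unpinned $A$-labelled $\din$-links and
$\dout$-links. The connectors define a bijection $c\colon O\to I$. Assume that
there is at least one connector, and let $k_j$ be the number of wires of $H_j$
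that contain one. Deleting the connectors cuts these $k_j$ wires into pieces. A
piece that runs from some $i\in I$ to some $o\in O$ is a free wire of $L_j$, and
we put $f_j(i)=o$. The other pieces are the first and last pieces of the wires
that are not circles. If the first piece of such a wire ends at $o$ and its last
piece starts at $i$, we put $f_j(i)=o$ and place $i$ in $M_j$. This defines
bijections $f_j\colon I\to O$, whose unmarked arcs are the free wires.

\begin{lemma}\label{lem:rewire} \rm
In this setting, let $\rho'$ be a rule obtained from $\rho$ by deleting and
adding free wires and unpinned links, while all other wires keep their links.
Let $f_1',f_2'$ be the bijections formed by the free wires of $\rho'$ and the
marked arcs of $f_1,f_2$. Let $e\ge0$ be an integer. Suppose that
$\sgn(f_2'^{-1}f_1')=\sgn(f_2^{-1}f_1)$, and that $f_1'$ and $f_2'$ differ at
$8(N+e)$ or more points. Then $\rho'$ rewrites $H_1$ to the disjoint union of
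$H_2$ and $2e$ circles labelled $A$.
\end{lemma}
\begin{proof}
The cycles of $cf_j$ correspond to the $k_j$ wires of $H_j$ that contain a
connector. A cycle has no mark if its wire is a circle, and one mark otherwise.
Hence $\max(1,|M_j|)\le k_j\le N$, and \eqref{eq:sign} holds. Apply
Lemma~\ref{lem:perm} to $f_1',f_2',M_1,M_2$ and the numbers $k_1$ and $k_2+2e$,
to obtain a bijection $c'$. Replace the connectors of $C$ by one from $o$ to
$c'(o)$ for each $o$. This gives a context $C'$ for $\rho'=(L_1',L_2')$.

The node-vertices of $C'[L_j']$, and its wires without a connector, are those of
$H_j$. A cycle of $c'f_j'$ with a mark has exactly one. It therefore gives a
wire that starts with the first piece, and ends with the last piece, of one and
the same wire of $H_j$. The unmarked cycles give circles labelled $A$. There are
$k_1-|M_1|$ of them on the first side, as before, and $k_2-|M_2|+2e$ on the
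second. \qed
\end{proof}

Two bare wires of a rule, one on each side, form a \textit{parallel pair} if
their inputs are linked and their outputs are linked. A parallel pair can be
removed from the rule and made part of the context, without changing $C[L_1]$ or
$C[L_2]$ up to wire-homeomorphism.

\begin{theorem}\label{thm:rewrite} \rm
For every confluent pattern $P$ and string graphs $H,H'$, the set $\Rew(P,H,H')$
is recognised by a succinct automaton, with $N=\max(1,\|H\|,\|H'\|)$. In
particular, one-step rewriting is decidable in exponential time.
\end{theorem}
\begin{proof}
Let $\varphi$ say that a block decodes to a rule which rewrites $H$ to $H'$. By
Lemma~\ref{lem:context}, $\varphi$ holds only for small blocks and can be tested
in NP. By Lemma~\ref{lem:automaton}, it remains to consider a reduction from $F$
to $F'$ by R3 or R4. The blocks $U[F]$ and $U[F']$ either both decode to rules
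or neither does: R3 removes only linked ends, and R4 leaves a copy of what it
removes. Let $\rho$ and $\rho'$ be the two rules, \textit{in either order}.
Suppose that $\rho$ rewrites $H$ to $H'$ with context $C$. We show that $\rho'$
rewrites $H$ to $H'$ as well. Let $A$ be the label of the strands concerned.
Every input and output of a rule is linked, so an isolated strand must be a
cycle. There are three cases.

\smallskip\noindent\textit{R4 on cycles of two wires.} These are parallel pairs.
If $\rho'$ has two fewer than $\rho$, move two into the context. If it has two
more, join three of them in series by two new wires of the context, and use them
in place of one parallel pair of $\rho$.

\smallskip\noindent\textit{R4 on longer cycles.} The rule $\rho$ has at least
$\theta-2$ copies of the cycle, and at least $\theta-2-2N\ge8N+2$ of them have
no pinned link. Each of these gives a cycle of $f_2^{-1}f_1$, and these cycles
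have a common length of at least two. Up to wire-homeomorphism, $\rho'$ arises
by deleting two of these copies or by adding two more. This preserves the sign,
and leaves at least $8N$ points at which the bijections differ.
Lemma~\ref{lem:rewire} applies with $e=0$.

\smallskip\noindent\textit{R3.} The strand has at least $\theta-4\ge66N$ wires
in $\rho$, so it contains $11N$ disjoint runs of six consecutive wires. Discard
the sixth wire of each run. The resulting runs of five wires share no links, so
at least $9N$ of them consist of free wires. Each of those contains two wires
with a common $\din$-link and different $\dout$-links, and so a point at which
$f_1$ and $f_2$ differ. Up to wire-homeomorphism, the result of shortening or
lengthening a strand by four wires does not depend on where this is done. Thus
we may obtain $\rho'$ inside one free run, by replacing its five wires by one or
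one of its wires by five. This changes the length of one cycle of $f_2^{-1}f_1$
by two, and so preserves the sign. At least $8N$ free runs are untouched, and
Lemma~\ref{lem:rewire} applies with $e=0$. \qed
\end{proof}

Infinitely many matching instances may produce only finitely many results. For
example, all sufficiently large ones might differ only in their parallel pairs.
This leads to a second enumeration problem.

\begin{problem}[Rewrite-enumeration]
Given a confluent pattern $P$ and a string graph $H$, decide whether the
instances of $P$ rewrite $H$ to only finitely many string graphs up to
wire-homeomorphism, and list these if so.
\end{problem}

The \textit{weight} $w(\rho)$ of a rule $\rho=(L,R)$ is the number of
node-vertices of $R$ plus the number of wires of $R$ that are not in a parallel
pair.

\begin{lemma}\label{lem:weight} \rm
If $\rho$ rewrites $H$ to $H'$, then $\|H'\|\le\|H\|+w(\rho)$. Conversely, let
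the left side of $\rho$ match $H$, and suppose that $H$ and all its rewrites
$H'$ by $\rho$ satisfy $\|H\|,\|H'\|\le N$. Then
$w(\rho)\le4N+|\Sigma|(11N+8)$.
\end{lemma}
\begin{proof}
For the first claim, move all parallel pairs into the context $C$. Each
node-vertex of $C[R]$ belongs to $R$ or to $C[L]$. Each wire of $C[R]$ either
contains a wire of $R$, or is an unglued wire of $C$ and hence a wire of $C[L]$.

For the second, choose a context with $C[L]\sim H$ for which $\|C[R]\|$ is as
large as possible. By Lemma~\ref{lem:context}, $R$ has at most $4N$
node-vertices, circles and attached wires in total. Fix a wire label $A$, and
consider the $A$-labelled bare wires of $R$ that are not in parallel pairs. At
most $2N$ of them have a pinned link. Any other is a $2$-arc $(i,f_2(i))$ with
$i\in M_1$ or $f_1(i)\ne f_2(i)$. We have $|M_1|\le N$. Moreover, $f_1$ and
$f_2$ differ at fewer than $8N+8$ points, since otherwise
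Lemma~\ref{lem:rewire} with $\rho'=\rho$ and $e=1$ would give a larger rewrite.
So there are at most $11N+8$ such wires for each label. \qed
\end{proof}

\begin{theorem}\label{thm:enum} \rm
The rewrite-enumeration problem is solvable for all confluent patterns.
\end{theorem}
\begin{proof}
Let $P=(B_1,B_2)$, and let $\mathcal K$ be the set of trees in $\Match(B_1,H)$
that have an instance as derivation trees of $P$. Over the labels of $P$ and
$H$, there are finitely many wire-homeomorphism classes with a given value of
$\|\cdot\|$. By Lemma~\ref{lem:weight}, there are therefore finitely many
rewrites if and only if the weight is bounded on the instances of $\mathcal K$.

Call a position of $t$ \textit{busy} if, on the second side of $\val(t)$, it
creates a node-vertex, or it is the first position in preorder to create a
vertex of some wire that is not in a parallel pair. Let $t$ have $b$ busy
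positions. The weight of its instance is at least $b$. Before decoding the
weight is $O(b)$, and there are $O(b^2)$ encoding edges, so the weight is
$O(b^2)$. The constants can be computed from $P$. Hence it suffices to decide
whether $b$ is bounded on $\mathcal K$.

A vertex of $\val(t)$ is specified by a position and a terminal vertex of one of
its bodies. By Definition~\ref{def:subst}, an edge between two vertices is
witnessed by a choice of edge labels along the tree path between their
positions, subject to local conditions. So the edges are definable in MSO logic
on $t$ (cf.~\cite{EO}). Links are local to a position, and wires are defined by
reachability. It follows that having an instance and being busy are
MSO-definable. Every MSO-definable set of finite trees is effectively recognised
by a tree automaton~\cite{TW}. Together with Theorem~\ref{thm:regular}, this
gives an automaton for the trees of $\mathcal K$ with their busy positions
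flagged.

Lemma~\ref{lem:pump} now decides whether $b$ is bounded, and computes a bound if
it is. Lemma~\ref{lem:weight} turns this into a bound on the size of the
rewrites. We test each candidate within that bound by
Theorem~\ref{thm:rewrite}. \qed
\end{proof}

\section{The complexity of matching and rewriting}\label{sec:complexity}

We call the five questions of Table~\ref{tab:results} \textit{membership},
\textit{matching}, \textit{match-finiteness}, \textit{one-step rewriting} and
\textit{rewrite-finiteness}. We first show that they can be answered in
polynomial space for B-ESG grammars, by exploring the automata without writing
them out. We then show that dropping W2 alone makes the first four
EXPTIME-hard. Finally we consider a fixed grammar.

The \textit{dimension} of a tree with one position is $0$. For a larger tree,
let $d$ be the greatest dimension of a subtree at a child of the root. The
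dimension is $d$ if only one child attains this value, and $d+1$ otherwise.
Esparza, Ganty, Kiefer and Luttenberger~\cite[Lemma~2.1]{EGKL} show that, for
every parse tree of a context-free word grammar with $n$ non-terminals, there is
one of dimension at most $n$ whose yield has the same number of occurrences of
each letter. Give each production a letter of its own. It follows that any
subtree of a derivation tree can be replaced by one of dimension at most $n$
with the same root non-terminal and the same multiset of productions.

\begin{theorem}\label{thm:pspace} \rm
For B-ESG grammars and patterns given as input, membership, matching,
match-finiteness, one-step rewriting and rewrite-finiteness are PSPACE-complete.
They are PSPACE-hard already when $H=H'$ consists of two isolated node-vertices.
\end{theorem}
\begin{proof}
Consider a tree $t$ accepted by one of the automata of
Theorems~\ref{thm:regular} and~\ref{thm:rewrite}, and let $n$ be the number of
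non-terminal labels. By Lemma~\ref{lem:local}, the value of a subtree that
creates no node-vertex is the disjoint union of the terminal parts of its
bodies, with their links and without instructions. It depends only on the
multiset of productions. So we may replace each maximal such subtree by one of
dimension at most $n$, without changing $\val(t)$ or the multiset of productions
of $t$.

After this, a subtree in which $m$ positions create node-vertices has dimension
at most $n+m$. Indeed, if $m\ge1$ then at most one child contains all $m$
positions, and by induction the others have dimension at most $n+m-1$. Since
$\val(t)$ is small, the whole tree has dimension at most $n+2N$.

Suppose the arities are at most $r$. A tree of dimension $d$ can be evaluated
while storing $O(rd+1)$ states, by always evaluating a child of greatest
dimension first. So a nondeterministic machine can guess and evaluate our tree
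one transition at a time, in polynomial space. As
$\mathrm{NPSPACE}=\mathrm{PSPACE}$, this proves the upper bound for membership,
matching and one-step rewriting.

Our replacement preserves the multiset of productions. Hence if the occurrences
of a set $\Pi$ of productions are unbounded on accepted trees, they are
unbounded on those of dimension at most $n+2N$, and so is $g$, by the estimate
in the proof of Lemma~\ref{lem:pump}. The counter of that lemma has polynomially
many bits, so the same machine decides unboundedness. For match-finiteness, let
$\Pi$ be all productions. For rewrite-finiteness, recall the proof of
Theorem~\ref{thm:enum}. For a B-ESG pattern we have $\mathcal K=\Match(B_1,H)$,
and by Lemma~\ref{lem:local} we can read off from a pair of bodies whether its
positions are busy. Let $\Pi$ consist of the productions for which they are.

For hardness we reduce from universality of nondeterministic finite automata,
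which is PSPACE-complete~\cite{MS}. Use the states $z$ of the automaton as
non-encoding edge labels. Take one node label $\nu$ and one encoding label
$\alpha$, which decodes to a single wire. The grammar $B$ has these productions.
\begin{itemize}
\item The body for $S$ has a node-vertex and a non-terminal labelled $X$, with a
  $z$-edge from the former to the latter for each initial state $z$.
\item For each letter $a$, there is a production for $X$ whose body is one
  vertex $y$ labelled $X$, with an instruction $(\nu,z/z',y,\din)$ for each
  $a$-transition from $z$ to $z'$.
\item A production $p_0$ of the same shape has the instructions
  $(\nu,z/z,y,\din)$ for all $z$.
\item A last production for $X$ has one node-vertex $v$ as its body, with an
  instruction $(\nu,z/\alpha,v,\din)$ for each accepting state $z$.
\end{itemize}
This is a B-ESG grammar. Ignoring $p_0$, a derivation spells a word. If the word
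is rejected, the instance is $H$. If it is accepted, the instance has a wire
between its two node-vertices and does not match $H$. So the automaton is not
universal exactly when $\Mem(B,H)$ is non-empty. This is equivalent to
$\Match(B,H)$ being non-empty, and by repeating $p_0$ to its being infinite. It
is also equivalent to the pattern $(B,B)$ rewriting $H$ to $H$. If we add a
circle to the body of $p_0$ on the second side, it is equivalent to $H$ having
infinitely many rewrites. \qed
\end{proof}

\begin{theorem}\label{thm:exptime} \rm
For confluent grammars and patterns given as input, membership, matching,
match-finiteness and one-step rewriting are EXPTIME-complete. They are
EXPTIME-hard already when $H=H'$ is a single bare wire, and the grammars are
boundary, generate only string graphs and satisfy all B-ESG conditions
except~W2.
\end{theorem}
\begin{proof}
The upper bounds are Theorems~\ref{thm:match} and~\ref{thm:rewrite}. For
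hardness, we reduce from acceptance by an alternating Turing machine working on
a given tape of $n$ bits, which is EXPTIME-complete~\cite{CKS}. We may assume
that each state is existential, universal or accepting, and that a universal
state passes to two successor states without changing the tape or the head
position.

We use one wire label $A$ and no node-vertices. Each non-terminal label has a
set of \textit{entry ports} and \textit{exit ports}, whose names serve as edge
labels, and $\gamma$ is one further edge label. A production consists of
non-terminals and \textit{connections}. A connection is a wire-vertex $x$ with a
source and a target. Its source is either an entry port $p$ of the left-hand
side, expressed by the instruction $(A,p/\gamma,x,\din)$, or an exit port $p$ of
a non-terminal $y$ of the body, expressed by a $p$-edge from $y$ to $x$. Dually,
its target is an exit port of the left-hand side or an entry port of a
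non-terminal of the body. Each production will use every port exactly once. Then
the grammar is boundary and satisfies every B-ESG condition except W2.

The label $S$ has no ports. Every other label has a \textit{main} entry and exit
port, and some \textit{registers}. A register has entry ports $i_0,i_1$ and exit
ports $o_0,o_1$. For $b\in\{0,1\}$, a production can do the following.
\begin{itemize}
\item \textit{Pass} a register of the left-hand side to a register in the body,
  by four connections between corresponding ports.
\item \textit{Read $b$} from a register of the left-hand side, by connecting
  $i_0$ to $o_b$ and $i_1$ to $o_{1-b}$.
\item \textit{Write $b$} to a register in the body, by connecting $o_b$ to $i_1$
  and declaring the pair $(i_0,o_{1-b})$ a \textit{station}.
\end{itemize}
The two main ports of each non-terminal of the body also form a station. The
stations are connected in series, from the main entry to the main exit of the
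left-hand side. In the production for $S$, the two ends of this series are left
free.

In a derivation tree, each written register is passed some number of times and
then read once. Suppose $b$ was written. If $b$ is read, the wire entering the
station runs through $i_0,o_b,i_1,o_{1-b}$. If $1-b$ is read, it runs directly
from $i_0$ to $o_{1-b}$, while $i_1$ and $o_b$ lie on a circle. In both cases
the wire leaves by the exit of the station. By induction on the tree, every
instance consists of one bare wire and one circle for each register that is
misread.

For each machine state $z$ and head position $h$, take a non-terminal $X_{z,h}$
with $n$ registers. The production for $S$ writes the initial tape to the
non-terminal of the initial state and head position. In the remaining
productions, every register not mentioned is passed on.
\begin{itemize}
\item If $z$ is existential, each transition from $z$ that stays on the tape
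  gives a production. It reads the old bit from register $h$, and writes the new
  bit to register $h$ of the appropriate $X_{z',h'}$.
\item If $z$ is universal, we go through $n$ auxiliary non-terminals. Step $k$
  has a production for each bit $b$, which reads $b$ from register $k$ and
  writes $b$ to registers $k$ and $n+k$. A final production passes the two
  copies of the tape to the non-terminals of the two successors.
\item If $z$ is accepting, we go through $n$ auxiliary non-terminals, each step
  reading either bit from one register and dropping that register. A final
  production connects the main entry to the main exit.
\end{itemize}
This grammar $B$ can be built in polynomial time. Its derivation trees with no
misread register correspond to the accepting computation trees of the machine.
An instance with a circle does not match a bare wire $H$. So the machine accepts
exactly when $\Mem(B,H)$, or equivalently $\Match(B,H)$, is non-empty. Adding a
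production $S\to S$ makes the latter set infinite whenever it is non-empty. For
one-step rewriting, use the pattern $(B,B)$ in which the two free ends are
linked to their copies. \qed
\end{proof}

In a proof assistant the pattern is usually a fixed axiom schema, and only the
diagrams vary. In that situation a short derivation always suffices.

\begin{theorem}\label{thm:fixed} \rm
For each B-ESG grammar $B$ or B-ESG pattern $P$ there is a constant $\kappa$
such that each of $\Mem(B,H)$, $\Match(B,H)$ and $\Rew(P,H,H')$, if non-empty,
contains a tree with at most $\kappa N$ positions. Here $N$ is as in
Theorems~\ref{thm:regular} and~\ref{thm:rewrite}. Hence membership, matching and
one-step rewriting are in NP for every fixed B-ESG grammar or pattern. For some
fixed B-ESG grammar and pattern they are NP-complete.
\end{theorem}
\begin{proof}
Call a production \textit{quiet} if the terminal vertices of its bodies form
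bare wires that are adjacent to no non-terminal. By Lemma~\ref{lem:local}, each
occurrence of any other production contributes a node-vertex, a circle or an
attached wire. So an accepted tree $t$ has at most $8N$ such occurrences. Select
these, the root, and $\theta$ occurrences of each quiet production, or all of
them if there are fewer. Close the selection under lowest common ancestors.
There are $O(N)$ selected positions. The other positions form $O(N)$ connected
\textit{segments}. Each segment uses only quiet productions and has at most one
selected child, which we call its hole.

On each side, a segment evaluates to a set of loose wires and, if it has a hole,
one isolated non-terminal with some instructions. The loose wires form isolated
strands, each created at one position. The \textit{signature} of a segment
records the non-terminal labels at its root and hole, the instructions at its
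hole on each side, the set of productions it uses, and the parity of the number
of occurrences of each. There are finitely many signatures, independently of
$N$. Replace each segment by a smallest one with the same signature. The new
tree has $O(N)$ positions. Its value differs from $\val(t)$ only in the numbers
of copies of isolated strands. Each number changes by an even amount, and
changes only if at least $\theta$ copies come from selected positions. So the
two values are connected by applications of R4 and its inverse, and the new tree
is accepted. Guessing it and applying Lemma~\ref{lem:context} gives the NP
bound.

For hardness, take a boundary grammar with an NP-complete
language~\cite{RW,ER}. Add a new initial production that creates a vertex with a
fresh label, and add instructions that join this vertex to all later ones. The
language is still NP-complete, and its graphs are connected. Regard all terminal
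vertices as node-vertices. Use encoding copies of the edge labels on edges
between terminals, and as the new labels in instructions at terminals. Decode
each encoding label to a single wire with its own label. The result is a B-ESG
grammar $B$, whose instances determine the original graphs even up to
wire-homeomorphism. They are connected and have no inputs or outputs, so one of
them matches a connected $H$ only if it is wire-homeomorphic to $H$. Thus
membership and matching for $B$, and one-step rewriting for $(B,B)$, are
NP-hard. \qed
\end{proof}

\section{Conclusion and future work}

Match-exhaustiveness is not needed for matching or one-step rewriting with
context-free families of directed string diagrams. For any confluent grammar or
pattern, the relevant derivations form a regular tree language, and both the
matching derivations and the resulting diagrams can be listed whenever they are
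finite in number. The B-ESG conditions affect the cost: for the first four
problems of Table~\ref{tab:results}, dropping W2 turns PSPACE-completeness into
EXPTIME-completeness.

Several questions remain. For confluent patterns we have shown that
rewrite-finiteness is decidable, but have not determined its complexity. We have
proved the linear bound on derivations only for B-ESG grammars and patterns. Our
analysis of rewriting also relies on the direction of wires. In an undirected
string graph a context can reverse a wire, so a different version of
Lemma~\ref{lem:perm} would be required. Lastly, the automata describe sets of
derivation trees, and so can be combined with any regular condition on
derivations. It would be interesting to use them in the search for matches of
one grammar into another, as needed for the grammar rewriting
of~\cite{Thesis,Zam}.

\end{document}
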